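# Controlling for Latent Confounding without a Third Proxy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The triple proxy approach of Deaner (2023) recovers the joint distribution of potential outcomes, treatment and a latent confounder from three conditionally independent variables. We show that the third variable is unnecessary for a nonparametric class of measurement errors. The confounder is a vector with bounded support. One proxy equals the confounder, plus a bounded error whose distribution varies smoothly with it, plus independent noise with any distribution. Neither error distribution is known. It then suffices that this proxy be conditionally independent of one complete vector of observables, which is otherwise unrestricted. Within this class the conclusion of the triple proxy theorems holds under weaker exclusion restrictions, including those of the double proxy approach. It also holds when treatment affects the proxy, and it can hold with a single proxy.

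---

Adjustment for confounding is only as good as our measurements of the confounders. When a confounder $W$ is seen only through noisy proxies, conditioning on them leaves bias. Removing the bias requires restrictions on how the proxies relate to each other, to the treatment $X$ and to the outcome $Y$.

Take a school program whose participants are chosen partly on ability, with test scores as proxies. The scores may affect admission, respond to the program, or enter final grades. Each such link removes a conditional independence on which identification might have rested.

Deaner (2023) obtains the distribution of $(Y(x),W,X)$, up to a reordering of $W$, by applying Hu and Schennach (2008) to three conditionally independent variables. Two proxies, $V$ and $Z$, must be complete for $W$. The third variable must distinguish every two values of $W$. In each of his Theorems 3.1–3.4, $Z$ is also independent of $(X,Y)$ given $W$. The double proxy approach of Miao et al. (2018) uses different exclusions and yields average effects, but not their variation with $W$. Guo et al. (2025) compare the two.

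In this work we reach Deaner's conclusion with two conditionally independent blocks in place of three. We assume that one proxy is *regular* in the sense of Section 2. This has four consequences.

1. In each of Deaner's four theorems one may delete the independence and distinctness conditions on the third proxy, as well as the completeness assumption on $Z$.
2. The double proxy exclusions identify the distribution of treatment effects across strata of $W$, with no assumption that a bridge equation has a solution.
3. Effects are point identified when treatment affects $Z$. Here Deaner obtains bounds, using a third proxy and rank invariance.
4. If $(X,Y)$ is complete for $W$, then $Z$ is the only proxy needed.

Regularity is an additional hypothesis, so our theorems do not contain Deaner's. Some such hypothesis is unavoidable. Appendix A shows that without a third proxy, completeness does not identify even the average treatment effect. Our proofs do not use the Hu–Schennach theorem.

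The closest earlier work falls into three groups. Kuroki and Pearl (2014) and Vollmer et al. (2026) use a single proxy whose distribution given $W$ is known. Gassiat et al. (2022) and Hu et al. (2022) identify latent distributions from two blocks when additive errors are independent of the latent variable. The purely classical case of our Theorem 2.1 is essentially theirs, and the first step of our proof is the cross-multiplication argument of Gassiat et al. The idea that supports can identify a mixture appears in D'Haultfœuille and Février (2015), where several conditionally independent measurements have moving supports. Hu and Sasaki (2017) restrict the supports of a pair of measurements, and Jochmans et al. (2017) restrict tails in two-component mixtures. We place structure on only one variable and allow its error to be nonclassical. The confounder may have any finite dimension, and no support need move in the data.

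Section 1 gives an example and Section 2 states the main theorem. Section 3 applies it to treatment effects and Section 4 to effects indexed by the confounder. Section 5 concludes. The appendix contains counterexamples and proofs.

### Notation and Technicalities

Observables are Euclidean. Inequalities between vectors hold coordinatewise, $[a,b]$ is a box in $\mathbb R^d$, and $\odot$ is the coordinatewise product. "Smooth" means $C^\infty$. A smooth function on a box is the restriction of a smooth function on the whole space. Potential outcomes satisfy $Y=Y(X)$.

An object is *identified* if any two structures that satisfy the stated assumptions and give the observables the same law agree on it. A vector $R$ is *complete* if, for bounded $\delta$, $E[\delta(W)\mid R]=0$ a.s. implies $\delta(W)=0$ a.s. It is *complete given $S$* if this holds conditionally on $S=s$ for almost every $s$.

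## 1 A Motivating Example

Let $X$ be participation in the program, $Y$ the final grade and $W$ ability. Let $Z$ and $V$ be two sets of test scores. Table 1 lists four causal graphs. In each of them $W$ points to every observable and $X$ points to $Y$.

**Table 1: Test Score Graphs**

| | Further edges | Earlier results | Theorem |
|---|---|---|---|
| a | $V\to X,\ V\to Y$ | need an auxiliary third proxy | 3.1 |
| b | $V\to X,\ Z\to Y$ | average effects, by double proxies | 3.2 |
| c | $V\to X,\ V\to Y,\ X\to Z$ | bounds, with a third proxy and rank invariance | 3.3 |
| d | none, and $V$ is absent | known or classical error | 3.1 |

In graph a, the school uses $V$ both for admission and for later decisions about the student. In graph b, which is Deaner's Figure 1.b, one test governs admission and the other counts toward the grade. In graph c, $Z$ is taken after the program. In graph d there is only one test.

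Our restriction concerns how $Z$ is produced. A student's performance varies between a worst day and a best day, both of which rise with ability. Between these limits its spread and shape may depend on ability in any smooth way. The recorded score adds grading noise that is unrelated to ability. We need no such description of $V$.

## 2 Identification with a Regular Proxy

For $r>0$ let $h_r(dt)=t^{r-1}1\{t>0\}\,dt/\Gamma(r)$, and let $h_0$ be the unit mass at zero. For $\alpha\in[0,\infty)^d$ let $h_\alpha$ be the product of the $h_{\alpha_j}$.

**Definition 1.** A measure on $[0,\infty)^d$ has a *regular corner* if near the origin it equals $k\,h_\alpha$, for some $\alpha$ and some smooth $k$ with $k(0)>0$. The law of a vector $T\in[0,c]$ has *regular corners on $[0,c]$* if the laws of $T$ and of $c-T$ each have a regular corner.

A smooth positive density on a box qualifies. So does such a density multiplied by beta densities with any exponents.

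**Definition 2.** $Z$ is a *regular proxy* for $W\in\mathbb R^d$ if the law of $(W,Z)$ can be generated by
$$Z=W+\ell(W)\odot\Xi+\epsilon, \tag{2.1}$$
where the following hold.

i. $W$ has support $\mathcal W=[0,b]$, with every $b_j>0$, and its law has regular corners.

ii. $\ell(w)=(\ell_1(w_1),\dots,\ell_d(w_d))$ is smooth, with $\ell_j>0$ and $\ell_j'>-1$.

iii. Given $W=w$, $\Xi$ has law $p(w,\xi)\pi(d\xi)$. Here $\pi$ is a probability measure with regular corners on $[0,c]$, where $c\in\{0,1\}^d$. The function $p$ is smooth, with $p(w,0)>0$ and $p(w,c)>0$ for all $w\in\mathcal W$.

iv. $\epsilon$ is independent of $(W,\Xi)$.

None of $b,\ell,c,p,\pi$, the corner exponents or the law of $\epsilon$ is known. The noise $\epsilon$ need not have moments, a density or a non-vanishing characteristic function.

Write $B=W+\ell(W)\odot\Xi$ for the score before noise. Given $W=w$ it lies in $[w,u(w)]$, where $u(w)=w+\ell(w)\odot c$. Condition ii makes each coordinate of $u$ strictly increasing. Taking the lower limit to be $W$ itself, with minimum zero, fixes the labeling of $W$. Constants are absorbed by $\epsilon$.

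Classical error is the case $c=0$. For a nonclassical example, let $d=1$ and
$$Z=\psi(W^*,U)+\epsilon .$$
Suppose $W^*$, $U$ and $\epsilon$ are independent, $W^*$ has a smooth positive density on a compact interval, and $U$ is uniform on $[0,1]$. Any smooth $\psi$ with positive partial derivatives then gives a regular proxy for $W=\psi(W^*,0)-\min\psi$.

When $d>1$, only the limits of $B_j$ are tied to $W_j$. The distribution between those limits may depend on all of $W$. When $\epsilon$ is Gaussian, $f_{Z|W}$ is positive everywhere.

**Theorem 2.1.** *Suppose $Z$ is a regular proxy for $W$, $Z\perp R\mid W$, and $R$ is complete. Then:*

*i. The law of $(W,Z,R)$ is identified from the law of $(Z,R)$.*

*ii. For any other observable $R'$ with $Z\perp R'\mid W$, the law of $(W,Z,R')$ is also identified.*

For intuition, suppose there is no noise. The nonclassical error spreads $W$ over a larger box, so many functions $\phi$ satisfy $E[\phi(Z)\mid W]=0$. By completeness these are exactly the functions with $E[\phi(Z)\mid R]=0$, and so the data reveal them. This forces any two candidate models to be linked by an invertible linear map between functions of their latent variables. The lower limits make the map triangular in one direction, and the upper limits make it triangular in the other. The map is therefore local, and we show that it is the identity. Noise is handled by adding each candidate's $B$ to the other's.

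## 3 Identifying Causal Effects

### Objects of Interest

Let $D$ be either $V$ or empty, according to whether $V$ must also be adjusted for.

**Assumption 1.** After a one-to-one relabeling of $W$, $Z$ is a regular proxy for $W$.

**Assumption 2.** $Y(x)\perp X\mid(W,D)$ for each $x$. The product of the laws of $X$ and $(W,D)$ is absolutely continuous with respect to their joint law.

If $X$ is not discrete, we read the first condition as it arises in a structural equation model: $Y(x)=m(x,\eta)$ for a measurable $m$, with $\eta\perp X\mid(W,D)$.

Let $\mu_Q(X,W,D)=P(Y\in Q\mid X,W,D)$. Under Assumption 2, for almost every $x$,
$$P(Y(x)\in Q\mid W,X)=E[\mu_Q(x,W,D)\mid W,X]. \tag{3.1}$$
Thus the law of $(W,D,X,Y)$ determines that of $(Y(x),W,X)$. This gives average and quantile treatment effects and effects on the treated. For binary $X$ it also gives the distribution of $\beta(W)=E[Y(1)-Y(0)\mid W]$, whenever the means exist. None of these depends on the labeling of $W$.

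### 3.1 An Excluded Proxy

**Theorem 3.1 (Excluded Proxy).** *Suppose Assumptions 1 and 2 hold and $Z\perp(D,X,Y)\mid W$. Suppose also that $Z\perp R\mid W$ for a given complete vector of observables $R$. Then the law of $(Y(x),W,X)$ is identified for almost every $x$, up to the relabeling of $W$.*

Graph a is covered with $R=(V,X,Y)$ and $D=V$. Graph d is covered with $R=(X,Y)$ and $D$ empty. The pair $(X,Y)$ is complete if, for example, $Y=g(X,W)+e$, where $g(x,\cdot)$ is injective and $e$ is independent of $(X,W)$ with a non-vanishing characteristic function.

**Proposition 1.** *The hypotheses of each of Theorems 3.1–3.4 in Deaner (2023), with ignorability read as above, imply all hypotheses of Theorem 3.1 other than Assumption 1.*

Table 2 gives the choices of $R$ and $D$, and the independence condition that is no longer used. In all four cases we also dispense with distinctness of the third proxy and with the assumed completeness of $Z$.

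**Table 2: The Four Triple Proxy Theorems**

| Deaner's theorem | $R$ | $D$ | No longer used |
|---|---|---|---|
| 3.1, outcome proxies | $(V,X)$ | empty | $Y\perp V\mid(W,X)$ |
| 3.2, treatment proxies | $V$ | empty | $X\perp V\mid W$ |
| 3.3, conditional treatment proxies | $(V,Y)$ | empty | $X\perp V\mid(W,Y)$ |
| 3.4, auxiliary proxies | $(V,X)$ | $V$ | existence of the proxy $C$ |

### 3.2 Double Proxy Restrictions

We now allow $Z$ to affect the outcome, as in graph b. The independence conditions are those of Miao et al. (2018).

**Theorem 3.2 (Double Proxies).** *Suppose Assumptions 1 and 2 hold, $Z\perp(V,X)\mid W$, $Y\perp V\mid(W,X)$, and $V$ is complete given $X$. Then the laws of $(W,V,X,Y)$ and, for almost every $x$, of $(Y(x),W,X)$ are identified up to the relabeling of $W$.*

Hence, with a regular proxy, these restrictions identify the distribution of $\beta(W)$ as well as its mean.

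### 3.3 Proxies Affected by Treatment or Outcome

Finally we apply Theorem 2.1 within strata. Let $(S,R)$ be either $\big(X,(V,Y)\big)$ or $\big((X,Y),V\big)$.

**Theorem 3.3 (Stratified Proxies).** *Suppose Assumption 2 holds, $Z\perp R\mid(W,S)$, and $R$ is complete given $S$. Suppose that, under one labeling of $W$, $Z$ is a regular proxy conditionally on $S=s$ for almost every $s$. Then the laws of $(W,Z,V,X,Y)$ and, for almost every $x$, of $(Y(x),W,X)$ are identified under that labeling.*

The choice $S=X$ covers graph c and Deaner's Figures 6 and 7. Treatment may change $\ell$, the law of $\Xi$ and the law of $\epsilon$. One restriction across treatment arms remains: treatment may move the lower limit of the score only by a constant.

With $S=(X,Y)$, the only independence condition on the proxies is $Z\perp V\mid(W,X,Y)$.

## 4 Confounder Effects

Our theorems recover $W$ on the scale of the lower limit in (2.1). Thus $\beta(w)$ is identified at almost every point of that scale.

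Suppose the confounder of substantive interest is $W^*$, and $W_j=g_j(W_j^*)$ for unknown continuous, strictly increasing $g_j$. Then $W$ and $W^*$ have the same coordinatewise quantile ranks, so treatment effects at given ranks of $W^*$ are identified. Deaner, following Freyberger (2021), obtains such objects from a separate monotonicity condition on a known functional of $f_{Z|W}$. Here the lower limit plays that role.

## 5 Conclusion and Further Comparison with Triple Proxies

The triple proxy approach asks little of the form of the measurement error and much of the causal graph. We have shown that a restriction on the error of one proxy can replace the third proxy altogether. It also gives the same conclusion in graphs where the triple proxy approach does not apply.

Our class excludes unbounded confounders and nonclassical errors whose limits do not rise with the confounder. Appendix A shows that identification can fail in both cases. We have not addressed estimation.

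## Appendix A: Weakening Regularity

**Proposition A.1.** *In graph a, the average treatment effect is not identified if Definition 2 is relaxed in either of the following ways:*

*i. $\ell'\ge-1$ is allowed, so that the upper limit may be flat;*

*ii. $W$ is allowed to be Gaussian, even with classical Gaussian error.*

*This remains true if $Z$ is complete and $V$ is complete given $X$.*

*Proof.* Let $e_1,\dots,e_4$ be standard normals, independent of each other and of $W$. Put $V=W+e_1$ and $Y=W+e_2$. Draw a binary $X$ from $W$ with probability $\Lambda(W)$, where $\Lambda$ is strictly increasing with values in $[1/4,3/4]$. Using further independent randomness, draw $\tilde W$ from $W$ and then $Z$ from $\tilde W$, as specified below.

Then $Z$ is independent of $(V,X,Y)$ given $W$, and also given $\tilde W$. With either latent variable, drawing $V,X,Y,Z$ in turn from their conditional laws gives a structural model for graph a. Both models satisfy Assumption 2 with $D=V$, and they give the observables the same law. With $W$ the average effect is zero. With $\tilde W$ it is
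$$E\left[\frac{\operatorname{Cov}(W,\Lambda(W)\mid\tilde W,V)}{\operatorname{Var}(X\mid\tilde W,V)}\right].$$
This is positive unless $W$ is a function of $(\tilde W,V)$, which it is not in either construction below.

Gaussian convolution is injective, so $V$ is complete for $W$ given $X$. The same holds for $\tilde W$ provided that $E[\delta(\tilde W)\mid W]=0$ implies $\delta(\tilde W)=0$ for bounded $\delta$.

For i, let $W$ be uniform on $[0,1]$ and $\tilde W=\max(W,W')$. Here $W'$ has mass $1/2$ at zero, and its remaining mass has a smooth density $\gamma$ supported in $[1/3,2/3]$. Let $H$ be its distribution function. Given $\tilde W$, let $Z$ be uniform on $[\tilde W,2]$.

The density $H(w)+w\gamma(w)$ of $\tilde W$ is smooth and positive on $[0,1]$. Also
$$f_{Z|W}(z|w)=\frac{H(w)}{2-w}+\int_w^z\frac{\gamma(t)}{2-t}\,dt,\qquad w\le z\le2,$$
is smooth and positive. So both models satisfy Definition 2 with $\ell(w)=2-w$, except that $\ell'=-1$.

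If $E[\delta(\tilde W)\mid W=w]=H(w)\delta(w)+\int_w^1\delta\gamma$ vanishes, then $\delta=0$ a.e. by Gronwall's inequality. For completeness of $Z$ in either model, differentiate $\int_0^z f(z|w)\delta(w)dw=0$ in $z\in(0,1)$. Since $f(z|z)$ is bounded away from zero, Gronwall's inequality applies again.

For ii, let $W$ be standard normal, $\tilde W=W+e_3$ and $Z=\tilde W+e_4$. All the completeness claims follow from injectivity of Gaussian convolution. ∎

## Appendix B: Proofs

We use two standard facts. A continuous linear surjection between Fréchet spaces is open. A distribution of order at most $n$ supported at one point is a linear combination of derivatives of order at most $n$ at that point (Hörmander 1983, Theorem 2.3.4).

We also use the beta integral
$$\iint f(t,s)\,h_\alpha(dt)\,h_{\alpha'}(ds)=\int E f\big(\Theta\odot r,(1-\Theta)\odot r\big)\,h_{\alpha+\alpha'}(dr). \tag{B.1}$$
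The $\Theta_j$ are independent $\mathrm{Beta}(\alpha_j,\alpha'_j)$ variables, with $\Theta_j=0$ if $\alpha_j=0$ and $\Theta_j=1$ if $\alpha_j>0=\alpha_j'$. Below, $|\cdot|$ is the $\ell_1$ norm on vectors.

Let $\mathcal F_a$ be the space of smooth functions on $\mathbb R^d$ that vanish outside $\{x\ge a\}$. The first lemma combines the classical solution of Abel–Volterra equations with the method of steps for delay equations.

**Lemma B.1.** *Let $\nu$ be a finite, compactly supported measure on $[0,\infty)^d$ with a regular corner. Let $q$ be smooth on $\mathbb R^{2d}$ with $q(x,0)>0$ for all $x$. Let $\sigma:\mathbb R^d\to\mathbb R^d$ be smooth, with all coordinates at least $\sigma_0>0$. Then*
$$L\phi(x)=\int\phi\big(x-\sigma(x)\odot t\big)\,q(x,t)\,\nu(dt)$$
*maps $\mathcal F_a$ onto $\mathcal F_a$ for every $a$.*

*Proof.* Clearly $L\mathcal F_a\subset\mathcal F_a$. Take a smooth cutoff $\chi$ that equals one on $\{|t|\le t_0\}$, for some $t_0>0$, and is supported where $\nu=kh_\alpha$. Splitting $\nu=\chi\nu+(1-\chi)\nu$ gives $L=L_0+L_1$. Rescaling $t$ by $\sigma(x)$ and using homogeneity of $h_\alpha$,
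$$L_0\phi(x)=\int\phi(x-t)\,k_0(x,t)\,h_\alpha(dt),$$
where $k_0$ is smooth and $k_0(x,0)>0$.

We first construct a right inverse of $L_0$. Fix an integer vector $n$ with every $n_j>\alpha_j$. Define $\Delta\psi=h_{n-\alpha}*\partial^n\psi$, which maps $\mathcal F_a$ into itself. For $x$ in a bounded set, all the integrals below run over a bounded set. By (B.1),
$$L_0\Delta\psi(x)=\int(\partial^n\psi)(x-r)\,\bar k(x,r)\,h_n(dr),\qquad \bar k(x,r)=E\,k_0(x,\Theta\odot r).$$
The function $\bar k$ is smooth and $\bar k(x,0)=k_0(x,0)$. As distributions, $\partial^{n-m}h_n=h_m$ for integer vectors $0\le m\le n$. Integration by parts and Leibniz's rule therefore give
$$L_0\Delta\psi(x)=\sum_{0\le m\le n}\binom nm\int\psi(x-r)\,\partial_r^m\bar k(x,r)\,h_m(dr)=k_0(x,0)\,(\psi+K\psi)(x).$$
Here
$$K\psi(x)=\sum_{0\ne m\le n}\int\psi(x-r)\,k_m(x,r)\,h_m(dr)$$
with smooth $k_m$.

For an integer $M$, a radius $\rho$ and $\lambda\ge1$, let
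$$\|\psi\|=\max_{|\kappa|\le M}\ \sup_{x\ge a,\ |x-a|\le\rho}e^{-\lambda|x-a|}\,|\partial^\kappa\psi(x)|.$$
Differentiate under the integral and use $\int e^{-\lambda|r|}h_m(dr)=\lambda^{-|m|}$. This gives $\|K\psi\|\le (C/\lambda)\|\psi\|$, where $C$ does not depend on $\lambda$. Taking $\lambda>C$ shows that $\sum_i(-K)^i\psi$ converges locally uniformly with all derivatives. Its sum lies in $\mathcal F_a$ and inverts $I+K$. Hence
$$Gg=\Delta\sum_{i\ge0}(-K)^i\big(g/k_0(\cdot,0)\big)$$
maps $\mathcal F_a$ into itself and satisfies $L_0G=I$.

Now let $\mathcal F_a^\rho$ consist of the functions in $\mathcal F_a$ that vanish on $\{\sum_j(x_j-a_j)<\rho\}$. The operators $K$, $\Delta$, $G$ and $L$ preserve this space, and $L_1$ maps it into $\mathcal F_a^{\rho+\sigma_0t_0}$. For $g\in\mathcal F_a$, the series $\psi=\sum_i(-L_1G)^ig$ is therefore locally finite. Comparing with its partial sums shows that $(I+L_1G)\psi-g$ lies in every $\mathcal F_a^\rho$, and so is zero. Thus $LG\psi=g$. ∎

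**Lemma B.2.** *Under Definition 2, the law of $B$ has regular corners on $[0,u(b)]$.*

*Proof.* By conditions i and iii, the laws of $(W,\Xi)$ and $(b-W,c-\Xi)$ each have a regular corner in $\mathbb R^{2d}$. Also
$$B=W+\ell(W)\odot\Xi,\qquad u(b)-B=\big(u(b)-u(W)\big)+\ell(W)\odot(c-\Xi).$$
Each of these has the form $\omega(T_1)+\sigma(T_1)\odot T_2$, where $(T_1,T_2)$ has a regular corner. The function $\sigma$ is smooth and bounded away from zero. The function $\omega$ acts coordinatewise and is smooth, with positive derivatives and $\omega(0)=0$. Such a sum is near zero only if $(T_1,T_2)$ is, so only the law near the corner matters.

Rescaling $T_2$ multiplies the density with respect to $h_\alpha$ by a smooth positive factor. So does the change of variables $\omega$, because $\omega_j^{-1}(t)/t$ is smooth and positive near zero. Hence $(\omega(T_1),\sigma(T_1)\odot T_2)$ has a regular corner. By (B.1), so does the sum of its two components. ∎

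It is convenient to extend $\ell$ and $p$ to all $w\in\mathbb R^d$. Compose smooth extensions of them with a coordinatewise smooth map that fixes $\mathcal W$, has derivatives in $[0,1]$, and takes values in a small neighborhood of $\mathcal W$. The inequalities in conditions ii and iii then hold for all $w$. Moreover $\ell$ is bounded away from zero, and $u$ is a coordinatewise increasing diffeomorphism of $\mathbb R^d$.

**Lemma B.3.** *Under Definition 2, let $B'$ have regular corners on $[0,m']$, where $B'=0$ is allowed. Put $\bar u=u+m'$ and*
$$\mathcal A\phi(w)=\int E\,\phi\big(w+\ell(w)\odot\xi+B'\big)\,p(w,\xi)\,\pi(d\xi).$$
*Let $g$ be smooth on $\mathbb R^d$ and let $a\in\mathbb R^d$.*

*i. If $g$ vanishes outside $\{w\le a\}$, then $g=\mathcal A\phi$ for a smooth $\phi$ that vanishes outside $\{z\le a\}$.*

*ii. If $g$ vanishes outside $\{w\ge a\}$, then $g=\mathcal A\phi$ for a smooth $\phi$ that vanishes outside $\{z\ge\bar u(a)\}$.*

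*In particular, $\mathcal A$ maps $C^\infty(\mathbb R^d)$ onto $C^\infty(\mathcal W)$.*

*Proof.* Write $\mathcal A=\mathcal E\mathcal C$, where $\mathcal C\phi(z)=E\phi(z+B')$ and
$$\mathcal E\psi(w)=\int\psi\big(w+\ell(w)\odot\xi\big)\,p(w,\xi)\,\pi(d\xi).$$

For i, reflect the arguments of all functions through the origin. Both operators then take the form in Lemma B.1, with $\nu=\pi$ and with $\nu$ the law of $B'$. Solve $\mathcal E\psi=g$ and then $\mathcal C\phi=\psi$.

For ii, set $x=u(w)$ and $t=c-\xi$, so that $w+\ell(w)\odot\xi=x-\ell(w)\odot t$. Since $g\circ u^{-1}\in\mathcal F_{u(a)}$, Lemma B.1 gives $\psi\in\mathcal F_{u(a)}$ with $\mathcal E\psi=g$. Next write $z+B'=(z+m')-(m'-B')$. Lemma B.1 gives $\phi\in\mathcal F_{u(a)+m'}$ with $\mathcal C\phi=\psi$.

The last claim holds because every smooth function on $\mathcal W$ has a compactly supported smooth extension. ∎

### Proof of Theorem 2.1

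Take two structures that satisfy the hypotheses and have the same law of $(Z,R)$. Mark the second with tildes. Since $Z\perp R\mid W$, we may realize the first with $\Xi\perp R\mid W$ and with $\epsilon$ independent of $(W,\Xi,R)$, and likewise the second. Place the two structures independently on one probability space, and put $N=B+\tilde B$.

*Step 1: removing the noise.* Let $\Phi$ and $F$ be the characteristic functions of $\epsilon$ and $B$. For a measurable set $Q$, let $F_Q(s)=E[e^{is'B}1\{R\in Q\}]$. Equality of the observed laws gives
$$F_Q\Phi=\tilde F_Q\tilde\Phi,\qquad F\Phi=\tilde F\tilde\Phi. \tag{B.2}$$
Near zero $\Phi\tilde\Phi\neq0$, so $F_Q\tilde F=\tilde F_QF$ there. Both sides are real analytic because $B$ and $\tilde B$ are bounded, so the equality holds everywhere. It says that $(N,R)$ and $(N,\tilde R)$ have the same law.

*Step 2: a map between the structures.* Define $\mathcal A$ and $\bar u$ as in Lemma B.3 for the first structure, with $B'=\tilde B$. Define $\tilde{\mathcal A}$ and $\tilde{\bar u}$ for the second, with $B'=B$. Lemma B.2 permits these choices. We have $E[\phi(N)\mid W,R]=\mathcal A\phi(W)$, and similarly with tildes. Step 1 therefore gives
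$$E\big[\mathcal A\phi(W)\,1\{R\in Q\}\big]=E\big[\tilde{\mathcal A}\phi(\tilde W)\,1\{\tilde R\in Q\}\big] \tag{B.3}$$
for all smooth $\phi$ and all $Q$.

If $\mathcal A\phi=0$ on $\mathcal W$, then (B.3) and completeness give $\tilde{\mathcal A}\phi(\tilde W)=0$ a.s. By continuity, $\tilde{\mathcal A}\phi=0$ on $\tilde{\mathcal W}$. The converse holds in the same way.

So $\mathcal A$ and $\tilde{\mathcal A}$ are continuous surjections onto $C^\infty(\mathcal W)$ and $C^\infty(\tilde{\mathcal W})$ with the same kernel. By the open mapping theorem there is a continuous linear bijection
$$\mathcal T:C^\infty(\mathcal W)\to C^\infty(\tilde{\mathcal W}),\qquad \mathcal T\mathcal A=\tilde{\mathcal A},$$
with continuous inverse. Taking $\phi=1$ shows that $\mathcal T1=1$.

*Step 3: the map is local.* For $v\in\tilde{\mathcal W}$, define $\tau_v(g)=\mathcal T(g|_{\mathcal W})(v)$. This is a distribution supported in $\mathcal W$, and it is nonzero because $\tau_v(1)=1$. We claim that
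$$w\in\operatorname{supp}\tau_v\quad\Longrightarrow\quad w\ge v\ \text{ and }\ \bar u(w)\le\tilde{\bar u}(v). \tag{B.4}$$
Note that $\tilde{\mathcal A}\phi(v)$ depends only on the values of $\phi$ on the box $[v,\tilde{\bar u}(v)]$.

Suppose $w_j<v_j$ for some $j$. Choose $a$ strictly above $w$ in every coordinate, with $a_j<v_j$. By Lemma B.3.i, any $g$ supported close enough to $w$ equals $\mathcal A\phi$ for a $\phi$ that vanishes outside $\{z\le a\}$. This $\phi$ vanishes on $[v,\tilde{\bar u}(v)]$, so $\tau_v(g)=\tilde{\mathcal A}\phi(v)=0$. Hence $w\notin\operatorname{supp}\tau_v$.

Suppose instead that $\bar u_j(w)>\tilde{\bar u}_j(v)$ for some $j$. Choose $a$ strictly below $w$ in every coordinate, with $\bar u_j(a)>\tilde{\bar u}_j(v)$. The same argument with Lemma B.3.ii gives $w\notin\operatorname{supp}\tau_v$. This proves (B.4).

Now take any $w\in\operatorname{supp}\tau_v$. Apply (B.4) with the structures exchanged, to the nonzero distribution $g\mapsto\mathcal T^{-1}(g|_{\tilde{\mathcal W}})(w)$. We obtain $v'\in\tilde{\mathcal W}$ with $v'\ge w$ and $\tilde{\bar u}(v')\le\bar u(w)$. Hence
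$$v\le w\le v',\qquad \tilde{\bar u}(v')\le\tilde{\bar u}(v).$$
Each coordinate of $\tilde{\bar u}$ is strictly increasing, so $v'\le v$ and therefore $w=v$. Thus $\operatorname{supp}\tau_v=\{v\}$ and $\tilde{\mathcal W}\subset\mathcal W$. By symmetry the two boxes are equal, and $\mathcal T^{-1}$ is local as well.

*Step 4: the map is the identity.* As in Peetre (1960), locality makes $\mathcal T$ a differential operator. Indeed, by continuity $\sup|\mathcal Tg|\le C\|g\|_{C^n(\mathcal W)}$ for some $n$ and $C$. Step 3 then gives
$$\mathcal Tg(v)=\sum_{|\kappa|\le n}s_\kappa(v)\,\partial^\kappa g(v).$$
The coefficients $s_\kappa(v)=\mathcal T[(\cdot-v)^\kappa/\kappa!](v)$ are smooth in $v$. The same holds for $\mathcal T^{-1}$.

Take $n$ to be the exact order of $\mathcal T$. Choose a nonempty open set $O\subset\mathcal W$ on which some coefficient of order $n$ never vanishes. Let $n'$ be the exact order of $\mathcal T^{-1}$ on $O$. At some point of $O$ both principal symbols are nonzero polynomials. Their product is nonzero, and it is the symbol of order $n+n'$ of $\mathcal T^{-1}\mathcal T=I$. Hence $n=n'=0$. So $\mathcal T$ is multiplication by $\mathcal T1=1$, and $\mathcal A=\tilde{\mathcal A}$ on $\mathcal W$.

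*Step 5: conclusion.* Since $\mathcal A$ is onto $C^\infty(\mathcal W)$, (B.3) shows that $(W,R)$ and $(\tilde W,\tilde R)$ have the same law.

Let $F_w$ be the characteristic function of $B$ given $W=w$. Applying $\mathcal A=\tilde{\mathcal A}$ to exponentials gives $F_w\tilde F=\tilde F_wF$. Multiply by $\Phi$ and use (B.2) to get
$$F_w\Phi\,\tilde F=\tilde F_w\tilde\Phi\,\tilde F .$$
The analytic function $\tilde F$ is nonzero on a dense set, so $F_w\Phi=\tilde F_w\tilde\Phi$ by continuity. These are the two characteristic functions of $Z$ given $W=w$. Together with $Z\perp R\mid W$, this proves part i.

For part ii, the two structures now share the law of $(W,Z)$. Fix $Q$ and let $\zeta$ be the difference between their measures $P(W\in\cdot\,,R'\in Q)$. Conditional independence and equality of the observed laws give
$$\Phi(s)\int F_w(s)\,\zeta(dw)=0.$$
The integral vanishes near zero and is analytic, so it vanishes everywhere. Hence $\int\mathcal E\psi\,d\zeta=0$ for every smooth $\psi$. By Lemma B.3 with $B'=0$, $\mathcal E$ is onto $C^\infty(\mathcal W)$, and so $\zeta=0$. This identifies the law of $(W,R')$, and conditional independence gives that of $(W,Z,R')$. ∎

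### Proof of (3.1)

For discrete $X$ this is the usual adjustment formula. Otherwise define $\mu_Q(x,W,D)=P(m(x,\eta)\in Q\mid W,D)$, using a regular conditional law of $\eta$. Since $\eta\perp X\mid(W,D)$, this equals $P(Y(x)\in Q\mid W,D,X)$. Its value at $x=X$ is $P(Y\in Q\mid X,W,D)$. Iterated expectations give (3.1).

By the second part of Assumption 2 and Fubini's theorem, any other version of $\mu_Q$ agrees with this one almost surely in $(W,D)$, for almost every $x$. A countable determining class of sets $Q$ completes the argument. ∎

### Proof of Theorem 3.1

Apply Theorem 2.1.ii with $R'=(D,X,Y)$, and then use (3.1). ∎

### Proof of Proposition 1

Deaner's independence conditions include the following.

- In his Theorem 3.1: $Z\perp X\mid W$, $Z\perp V\mid(W,X)$ and $Z\perp Y\mid(W,X)$.
- In his Theorem 3.2: $Z\perp V\mid W$, $Z\perp X\mid W$ and $Z\perp Y\mid(W,X)$.
- In his Theorem 3.3: $Z\perp Y\mid W$, $Z\perp V\mid(W,Y)$ and $Z\perp X\mid(W,Y)$.
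- In his Theorem 3.4: $Z\perp X\mid W$, $Z\perp V\mid(W,X)$ and $Z\perp Y\mid(W,V,X)$.

In each case the contraction property of conditional independence gives $Z\perp R\mid W$ and $Z\perp(D,X,Y)\mid W$, for the choices in Table 2.

In each case $R=(V,S)$, with $S$ equal to $X$, $Y$ or empty. Deaner assumes that, for each $s$, the map $\delta\mapsto\int f_{V|WS}(\cdot|w,s)\delta(w)dw$ is injective on bounded integrable functions. Suppose $\delta$ is bounded and $E[\delta(W)\mid R]=0$. Applying his condition to $\delta f_{W|S}(\cdot|s)$ gives $\delta(W)=0$ a.s., so $R$ is complete. Finally, his ignorability conditions and his non-zero joint density give Assumption 2. ∎

### Proof of Theorem 3.2

Since $V$ is complete given $X$, the pair $(V,X)$ is complete. Theorem 2.1 therefore identifies the law of $(W,V,X)$.

Fix $Q$ and let $g(W,X)=P(Y\in Q\mid W,X)$. Since $Y\perp V\mid(W,X)$, this also equals $P(Y\in Q\mid W,V,X)$, and so
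$$E[g(W,X)\mid V,X]=P(Y\in Q\mid V,X).$$
The right side is observed, and the conditional expectation on the left is taken under an identified law. By completeness given $X$, any two bounded solutions $g$ agree a.s. This identifies the law of $(W,V,X,Y)$, and (3.1) gives the rest. ∎

### Proof of Theorem 3.3

Take two structures with the same law of the observables. For almost every $s$, their conditional laws given $S=s$ satisfy the hypotheses of Theorem 2.1 and agree on $(Z,R)$. They therefore agree on $(W,Z,R)$. Integrate over $s$ and apply (3.1). ∎
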